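# On distribution-free consistency of the eigenvalue distribution for principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a Dvoretzky–Kiefer–Wolfowitz inequality for eigenvalues. For an i.i.d. sample of any size from any distribution on $\mathbb R^d$, the empirical spectral distribution of the sample covariance matrix is within $d^{-1/2+o(1)}$ of its expectation in Kolmogorov distance, with a Gaussian tail. The exponent $1/2$ is optimal. The proof combines a Wegner estimate for Gaussian matrix series with a bound on the total influence of the number of positive eigenvalues.

## 1 Introduction

Let

$$x_1,\ldots,x_n\in\mathbb R^d$$

be independent observations from one population, and let $\ell_1\ge\cdots\ge\ell_d$ be the eigenvalues of

$$S=\sum_{i=1}^n x_ix_i^\top/n .$$

A principal component analysis (PCA) reads from these numbers how many components to keep and how much variance is lost. They are encoded in the empirical spectral distribution

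$$F(t)=\#\{i:\ell_i\le t\}/d .$$

Akama and Uwano [2] combined VC bounds with measure concentration to prove the consistency of $\ell_1+\cdots+\ell_k$ for Latała populations. They ended by suggesting, with reference to Bai [3], that the distribution-free viewpoint of empirical process theory should bear on the convergence rate of $F$.

The model for such a result is the Dvoretzky–Kiefer–Wolfowitz inequality [10, 16]. The empirical distribution function of $d$ i.i.d. real variables deviates from its expectation by more than $\delta$ with probability at most $2e^{-2d\delta^2}$, whatever their law. We ask whether the $d$ sample eigenvalues, which are strongly dependent, obey such an inequality whatever the population and the sample size. Earlier answers are of two kinds.

- When the coordinates of the data are independent and satisfy moment conditions, rates of convergence to the Marchenko–Pastur law are known; see [3, 5, 11].

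- For an arbitrary population, Guntuboyina and Leeb [12, Theorem 1(ii)] proved
$$P(|F(t)-\mathbb EF(t)|\ge\delta)\le 2\exp(-2d^2\delta^2/n),$$
and showed that the order of the exponent is right when $n=d$. The resulting rate $\sqrt n/d$ deteriorates as data are added, and it says nothing for $n\ge d^2$.

The law of large numbers does not cover the remaining range. For an isotropic population and large $n$, the whole spectrum contracts to a point, but the Kolmogorov distance is unchanged by rescaling and continues to see its shape. We know of no earlier distribution-free bound that tends to zero with $d$ uniformly in $n$.

Put

$$\omega(d)=\exp\left(C\sqrt{\log d\,\log\log d}\right)=d^{o(1)}\qquad(d\ge3),$$

and $\omega(d)=\omega(3)$ for $d<3$, where $C$ is a sufficiently large absolute constant. Our main result is the following.

**Theorem 1.1.** *For every $d$, every $n$, every population distribution on $\mathbb R^d$ and every $\delta>0$,*

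$$P\Big(\sup_{t\in\mathbb R}|F(t)-\mathbb EF(t)|\ge\delta\Big)\le 2\exp\big(-d\delta^2/\omega(d)\big).$$

*The same inequality holds for the empirical spectral distributions of $A+S$ and of $A+\sum_{j=1}^m\xi_jv_jv_j^\top$. Here $A$ is any fixed symmetric matrix, $v_1,\ldots,v_m\in\mathbb R^d$ are any fixed vectors, and $\xi_1,\ldots,\xi_m$ are any independent real random variables.*

No moment, density or independence of coordinates is assumed. For every $n\ge d$ there is a population with $\operatorname{Var}F(0)\ge1/(10d)$ (Proposition 6.2), so the rate is optimal up to the factor $\omega(d)$. The last class of matrices contains the Laplacian of every random graph with independent edge weights. For $v_j=e_j$ it contains the setting of the classical inequality.

For PCA, the theorem says that the number of components above any threshold is reproducible from sample to sample within $d^{1/2+o(1)}$. It also places every $\ell_k$, and the empirical risk of PCA, between deterministic bounds (Corollary 6.1).

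The proof reduces the problem to the number of positive eigenvalues of $A+\sum_{j\le m}\varepsilon_jv_jv_j^\top$ with random signs $\varepsilon_j$. We show that on average at most $m^{o(1)}\sqrt{md}$ of the signs can change this number when flipped. The analytic input is a Wegner estimate, that is, a bound on the mean density of eigenvalues [20], for Gaussian coefficients. Aizenman et al. [1] proved such an estimate for an arbitrary matrix plus a GOE or GUE matrix. We need one without invariance, and obtain it from a variant of the positive commutator method of Putnam and Kato [14, 17].

For random signs the spectrum has atoms, so the Gaussian estimate transfers only over a limited range of scales. We iterate it by regularizing, comparing with Gaussians and restricting to blocks. This scheme follows Kane's work on polynomial threshold functions [13]; see also [9]. Those results lose a factor exponential in the degree, which here would be $d$, so each step requires a different argument.

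Section 2 contains the Wegner estimate. Section 3 collects facts on perturbations by random signs, and Section 4 bounds the total influence. Section 5 derives concentration and removes the dependence on the number of terms. Section 6 proves Theorem 1.1.

Throughout, $C$ denotes absolute constants that may change from line to line, as may the constant in $\omega$. Matrices are real symmetric unless the context says otherwise, and scalars stand for multiples of the identity. We write $\preceq$ for the Loewner order, $|A|=(A^2)^{1/2}$, and $N(A)$ for the number of positive eigenvalues of $A$. The vector $\varepsilon$ has independent uniform signs as coordinates, and $g$ is a standard Gaussian vector.

## 2 Density of eigenvalues of a Gaussian series

**Theorem 2.1.** *Let $A$ be symmetric, let $B_j,P_j$ $(1\le j\le m)$ be positive semidefinite, and let $\Phi$ be a real square matrix, all of the same size. For $\eta>0$ put*

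$$\rho=\mathbb E\operatorname{Im}\Big(A+\sum_jg_jB_j-\mathrm i\eta\Big)^{-1},\qquad \sigma^2=\mathbb E\Big\|\sum_jg_jP_j\Big\|^2 .$$

*Then*

$$\sum_j\operatorname{tr}(\Phi^\top\rho B_j\rho\,\Phi P_j)\le\frac\pi2\,\sigma\operatorname{tr}(\Phi^\top\rho\,\Phi).$$

*Proof.* We may assume $\sigma>0$. Write $T=\operatorname{tr}(\Phi^\top\rho\Phi)$, $X(x)=A+\sum x_jB_j$ and $G=(X-\mathrm i\eta)^{-1}$. Let $\psi$ be the square root of the standard Gaussian density on $\mathbb R^m$. The matrix functions

$$U=\psi\,(\operatorname{Im}G)\Phi,\qquad V=\psi\,(\operatorname{Re}G)\Phi$$

are Schwartz functions. They satisfy $XU=\eta V$ and $\eta(\|U\|_2^2+\|V\|_2^2)=T$, where $\|\cdot\|_2$ is the $L^2$ norm based on the Hilbert–Schmidt norm.

The unitary Fourier transform turns the first identity into $A\hat U+\mathrm i\sum_jB_j\partial_j\hat U=\eta\hat V$. Hence the positive semidefinite Hermitian matrices $J_j=\hat U^*B_j\hat U$ satisfy

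$$\sum_j\partial_jJ_j=2\eta\operatorname{Im}(\hat U^*\hat V).\tag{1}$$

The matrix $A$ has cancelled.

Let $Y(p)=\sum p_jP_j$ and $y(p)=\|Y(p)\|$. For $t>0$ define

$$b(p)=\begin{cases}Y(p)&\text{if }y(p)\le t,\\ tI&\text{if }\lambda_{\max}(Y(p))>t,\\ -tI&\text{otherwise.}\end{cases}$$

Then $\|b\|\le t$. Since $Y$ is nondecreasing in each coordinate, inspection of the three cases shows that $b$ is too. Thus, for $h>0$, the integrand on the left of

$$\int\operatorname{tr}\Big(J_j(p)\frac{b(p+he_j)-b(p)}h\Big)dp=-\int\operatorname{tr}\Big(b(p)\frac{J_j(p)-J_j(p-he_j)}h\Big)dp$$

is nonnegative. On $\{y<t\}$ it tends to $\operatorname{tr}(J_jP_j)$ as $h\downarrow0$. Fatou's lemma and (1) give

$$\int_{\{y<t\}}\sum_j\operatorname{tr}(J_jP_j)\,dp\le2\eta t\|U\|_2\|V\|_2\le tT.\tag{2}$$

Define a seminorm on matrices by $[Z]^2=\sum_j\|B_j^{1/2}ZP_j^{1/2}\|_{\rm HS}^2$. The integrand in (2) is $[\hat U]^2$, and the quantity to be bounded is $[\rho\Phi]^2$. With $\kappa=\sigma/2$, inequality (2) yields

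$$\int\frac{[\hat U]^2}{y^2+\kappa^2}\,dp\le\int_0^\infty tT\,\frac{2t\,dt}{(t^2+\kappa^2)^2}=\frac{\pi T}{2\kappa}.$$

By Plancherel's theorem, $\rho\Phi=\int\hat\psi\,\hat U$. Moreover $\hat\psi^2$ is the density of $g/2$, so $\int\hat\psi^2(y^2+\kappa^2)=2\kappa^2$. The Cauchy–Schwarz inequality now gives $[\rho\Phi]^2\le\pi\kappa T$. ∎

For illustration, suppose that the size is $d$ and $\sum B_j^2=I$. Then $(\operatorname{tr}\rho)^2\le d\sum_j\operatorname{tr}(\rho B_j\rho B_j)$ by Cauchy–Schwarz. Taking $P_j=B_j$ and $\Phi=I$ gives $\operatorname{tr}\rho\le\pi\sigma d/2$, uniformly in $A$ and $\eta$.

## 3 Perturbation by random signs

In this section and the next we fix an integer $M\ge M_0$, consider only matrices of size $m\le M$, and put

$$L=C_0\log M .$$

Here $C_0$ is a large absolute constant, and $M_0$ is large in terms of $C_0$.

**Lemma 3.1.** *Let $c>0$, $\Lambda=|A|+c$, and suppose $\pm D\preceq s\Lambda$ with $0<s\le1$. Put $W=A+D$ and $G(\eta)=(W-\mathrm i\eta)^{-1}$.*

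(a) *The ordered eigenvalues satisfy $|\lambda_k(W)-\lambda_k(A)|\le s(|\lambda_k(A)|+c)$.*

(b) *If $s\le1/10$, then $\operatorname{tr}(|W|+c)^{-1}$ and $\operatorname{tr}\Lambda^{-1}$ are within a factor $2$ of each other. Also $\|\Lambda^{1/2}G(\eta)\Lambda^{1/2}\|\le2$ for $\eta\ge c$. In particular, $\pm\operatorname{Re}G(\eta)\preceq2\Lambda^{-1}$ and $\operatorname{Im}G(\eta)\preceq2\Lambda^{-1}$ for such $\eta$.*

*Proof.* We have $A-s\Lambda\preceq W\preceq A+s\Lambda$, and the functions $t\pm s(|t|+c)$ are nondecreasing. This gives (a) and the comparison of traces. The norm bound follows from $\|\Lambda(A-\mathrm i\eta)^{-1}\|\le\sqrt2$ by a Neumann series. ∎

**Lemma 3.2.** *Let $\Lambda\succeq c>0$, and let $\gamma_j>0$ satisfy $(\Lambda^{-1})_{jj}\le c\gamma_j^2/L$ for all $j$ in a set $U$. Put*

$$D=\sum_{j\in U}z_j\gamma_j^{-1}e_je_j^\top ,$$

*where the $z_j$ are independent and each is a uniform sign or a standard Gaussian. Then $\mathbb E\|\Lambda^{-1/2}D\Lambda^{-1/2}\|^2\le1$, and $\pm D\preceq\Lambda/10$ with probability at least $1-M^{-20}$. The last assertion also holds for any conditional expectation of $D$.*

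*Proof.* Write $Z=\Lambda^{-1/2}D\Lambda^{-1/2}=\sum z_jP_j$. The hypothesis gives $\sum P_j^2\preceq(c/L)\Lambda^{-1}\preceq1/L$. A Gaussian or Rademacher series of size $m$ with $\|\sum P_j^2\|\le v$ has norm at least $t$ with probability at most $2me^{-t^2/(2v)}$ [19, Theorem 1.2]. Treating the two kinds of terms separately, we get $P(\|Z\|\ge t)\le4Me^{-Lt^2/8}$.

For large $C_0$ this implies $\mathbb E\|Z\|^2\le1$ and $\mathbb E(\|Z\|-1/20)_+\le M^{-20}/20$. Apply Jensen's and Markov's inequalities. ∎

Matrix concentration is used in a similar way for weak diagonal disorder in [4].

For a matrix $H$ of size $m$ and $z\in\mathbb R^m$, write $H[z]=H+\operatorname{diag}(z)$. Call $H$ *generic* if every principal submatrix of $H[z]$ is invertible for every $z\in\{0,\pm1\}^m$. Generic matrices are dense.

**Definition 3.3.** An index $j$ is *pivotal* at $\varepsilon$ if flipping $\varepsilon_j$ changes $N(H[\varepsilon])$. The *total influence* $\operatorname{Inf}(H)$ is the expected number of pivotal indices. For $c>0$ put

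$$\Theta_c(H)=\mathbb E\operatorname{tr}(|H[\varepsilon]|+c)^{-1}.$$

We call $H$ *$(c,\tau)$-regular* if $\mathbb E\min\{1,((|H[\varepsilon]|+c)^{-1})_{jj}\}\le\tau$ for every $j$.

Let $H$ be generic, let $U$ be a set of indices, and fix signs $y$ outside $U$. The *restriction* $H_{U,y}$ is the Schur complement on $U$ of $H[(0,y)]$. It is generic, and for $z\in\{0,\pm1\}^U$,

$$H_{U,y}[z]^{-1}=\big(H[(z,y)]^{-1}\big)_{UU}.\tag{3}$$

By additivity of inertia under Schur complements, $N(H[(z,y)])-N(H_{U,y}[z])$ does not depend on $z$. So $\operatorname{Inf}(H_{U,y})$ is the conditional expected number of pivotal indices in $U$. A restriction of a restriction is again a restriction.

We shall use the function

$$h(K)=\operatorname{tr}\big(|K|(1+|K|)^{-1}\big).$$

It is increasing in the singular values of $K$, so it does not increase on passing to a principal submatrix. It also satisfies

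$$\operatorname{tr}(|W|+c)^{-1}=h(cW^{-1})/c,\qquad h(K_1+K_2)\le\operatorname{rank}K_1+\operatorname{tr}|K_2|,\tag{4}$$

the second by Weyl's inequality for singular values.

**Lemma 3.4.** *If $H$ is generic and $U_1,\ldots,U_q$ partition its indices, then*

$$\sum_k\mathbb E\,\Theta_c(H_{U_k,\varepsilon})\le2\Theta_{c/q}(H).$$

*Proof.* Let $W=H[\varepsilon]$. Split $W^{-1}=K_1+K_2$ spectrally, with $K_1$ belonging to the eigenvalues $|\lambda|\le c/q$ of $W$. The trace norms of the diagonal blocks of $K_2$ sum to at most $\operatorname{tr}|K_2|$. By (3) and (4), the sum in question is at most the expectation of

$$\frac qc\operatorname{rank}K_1+\operatorname{tr}|K_2|=\sum_\lambda\min\Big\{\frac qc,\frac1{|\lambda|}\Big\}\le\sum_\lambda\frac2{|\lambda|+c/q}.\qquad∎$$

**Lemma 3.5** (regularization). *Let $H$ be generic. One can reveal signs one at a time, adaptively, until the restriction to the remaining indices is $(c,\tau)$-regular, in such a way that the expected number of revealed signs is at most $C\tau^{-2}\Theta_c(H)$.*

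*Proof.* As long as some index $j$ violates regularity, reveal its sign. Since $\Theta_c\ge0$, it suffices to show that each step lowers $\Theta_c$ by at least $\tau^2/C$ in expectation. Denote the current restriction by $H$, and put

$$W=H[\varepsilon],\qquad a=\big((|W|+c)^{-1}\big)_{jj},\qquad b=\big(|W|(|W|+c)^{-2}\big)_{jj}.$$

Let $K=cW^{-1}$ and $Q=I-e_je_j^\top$. The function $\phi(t)=\sqrt t/(1+\sqrt t)$ is concave, and $h(K)=\operatorname{tr}\phi(K^2)$. The tangent inequality for the concave trace function gives

$$h(QKQ)\le\operatorname{tr}\phi(K^2-Ke_je_j^\top K)\le h(K)-\big(K^2\phi'(K^2)\big)_{jj}=h(K)-cb/2 .$$

By (3) and (4), the expected decrease of $\Theta_c$ is at least $\mathbb Eb/2$.

It remains to bound $\mathbb Eb$ from below. Let $u_k=((W-\mathrm ikc)^{-1})_{jj}$ for $k=1,2$, and let $\mu$ be the spectral measure of $W$ at $e_j$. Then $a\le b+|u_1|$, and

$$|2u_2-u_1|=\Big|\int\frac{t\,d\mu(t)}{(t-2\mathrm ic)(t-\mathrm ic)}\Big|\le2b .$$

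Fix all signs except $\varepsilon_j$. Each $1/u_k$ equals $\varepsilon_j$ plus a number independent of $\varepsilon_j$. Hence $|2/u_1-1/u_2|\ge1$ for at least one value of $\varepsilon_j$. For that value, $|u_1u_2|\le2b$ and $|u_1|\le2|u_2|+2b$, so $|u_1|\le2\sqrt b+2b$.

Flipping $\varepsilon_j$ changes $1/u_1$ by $2$, and so changes $\min\{1,|u_1|\}$ by a factor of at most $4$. Therefore $\min\{1,a\}\le C\sqrt{b^*}$ for both values of $\varepsilon_j$, where $b^*$ is the larger of the two values of $b$. It follows that $\tau<\mathbb E\min\{1,a\}\le C\sqrt{\mathbb Eb}$. ∎

## 4 Total influence of the eigenvalue count

The following quantity serves as an approximate rank of $H^{-1}$.

**Definition 4.1.** With $\Gamma=\operatorname{diag}(\gamma)$ and $|\gamma|$ the Euclidean norm, the *width* of a generic matrix $H$ of size $m$ is

$$w(H)=\sup_{\gamma\in[0,\infty)^m}\Big\{h(\Gamma^{1/2}H^{-1}\Gamma^{1/2})-\frac{|\gamma|^2}{2L}\Big\}\in[0,m].$$

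For a regular matrix, Theorem 2.1 lets us lower the scale $c$ at only logarithmic cost.

**Proposition 4.2.** *Let $c\ge1/M$ and $1/M\le s\le1$. If $H$ is generic of size $m$ and $(c,s^{10})$-regular, then*

$$\Theta_{sc}(H)\le CL^2\big(mc+w(H)/c\big).$$

*Proof.* **Step 1: weights.** We use a variant of Lewis's change of density [15]. Let $K=\Gamma^{1/2}H^{-1}\Gamma^{1/2}$, and choose $\gamma\in[c,\infty)^m$ to maximize

$$\operatorname{tr}\log(1+|K|)-|\gamma|^2/(2L).$$

This function tends to $-\infty$ at infinity, and it is smooth because $K$ is invertible. Put $A=K^{-1}$, $\Lambda=|A|+1$ and $k=|\gamma|^2$. The derivative of the first term with respect to $\log\gamma_j$ is $(|K|(1+|K|)^{-1})_{jj}=(\Lambda^{-1})_{jj}$. Thus

$$(\Lambda^{-1})_{jj}\le\gamma_j^2/L,\quad\text{with equality if }\gamma_j>c.\tag{5}$$

Consequently $k\le mc^2+Lh(K)\le mc^2+Lw(H)+k/2$, and so

$$M^{-2}\le k\le2mc^2+2Lw(H),\qquad\operatorname{tr}\Lambda^{-1}\le k.\tag{6}$$

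Write

$$X(z)=\Gamma^{-1/2}H[z]\Gamma^{-1/2}=A+D(z),\qquad D(z)=\operatorname{diag}(z_j/\gamma_j).$$

Call $z$ *good* if $\pm D(z)\preceq\Lambda/10$. By (5) and Lemma 3.2, a vector whose coordinates are independent signs, Gaussians or zeros is good with probability at least $1-M^{-20}$.

Fix $\eta\in[s,1]$. Put $G(\eta)=(X(z)-\mathrm i\eta)^{-1}$ and

$$f(z)=\eta\operatorname{tr}\operatorname{Im}G(\eta)=\sum_{\lambda}\frac{\eta^2}{\lambda^2+\eta^2},$$

where $\lambda$ runs over the eigenvalues of $X(z)$.

**Step 2: Gaussian coefficients.** Apply Theorem 2.1 with $B_j=e_je_j^\top/\gamma_j$, $P_j=\Lambda^{-1/2}B_j\Lambda^{-1/2}$ and $\Phi=\Lambda^{1/2}$. Lemma 3.2 gives $\sigma\le1$, so

$$(\operatorname{tr}\rho)^2\le k\sum_j(\rho_{jj}/\gamma_j)^2\le2k\operatorname{tr}(\Lambda\rho).\tag{7}$$

If $g$ is good, Lemma 3.1(b) and the identity $G(\eta)=G(1)+\mathrm i(\eta-1)G(1)G(\eta)$ give

$$\operatorname{tr}(\Lambda\operatorname{Im}G(\eta))=\eta\|\Lambda^{1/2}G(\eta)\|_{\rm HS}^2\le8\operatorname{tr}\Lambda^{-1}+8\operatorname{tr}\operatorname{Im}G(\eta).$$

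For every $g$ we have $\Lambda\preceq2X(g)^2+2\|D(g)\|^2+2$, so the left side is at most $CM^4(1+|g|^2)$. By Cauchy–Schwarz, the vectors that are not good contribute at most $CM^{-5}\le Ck$ to its expectation. Hence $\operatorname{tr}(\Lambda\rho)\le C(k+\operatorname{tr}\rho)$. With (7) this gives $\operatorname{tr}\rho\le Ck$, that is,

$$\mathbb Ef(g)\le C\eta k.$$

**Step 3: coordinates of small weight.** Let $R=\{j:\gamma_j>s^4\}$, so that $|R|\le ks^{-8}$. We replace the Gaussians outside $R$ by signs, one at a time, by Lindeberg's method (cf. [6]).

Fix $j\notin R$. Let $G$ be the resolvent $G(\eta)$ at $z_j=0$, and put $\alpha=G_{jj}/\gamma_j$ and $\beta=\eta(G^2)_{jj}/\gamma_j$. Then $|\beta|\le\operatorname{Im}\alpha$, and

$$f(z)-f(z)|_{z_j=0}=-\operatorname{Im}\theta,\qquad\theta=\frac{z_j\beta}{1+z_j\alpha}=z_j\beta-z_j^2\alpha\beta+z_j^2\alpha^2\theta .$$

We have $|\theta|\le1$, and therefore also $|\theta|\le2|z_j\alpha|$. Since a sign and a Gaussian have the same first two moments, the replacement changes $\mathbb Ef$ by at most $C\,\mathbb E\min\{1,|\alpha|^3\}$.

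For real $t$ we have $|(t-\mathrm i\eta)^{-1}-(t-\mathrm i)^{-1}|\le\eta^{-1}(t^2+1)^{-1}$. Hence $|G(\eta)_{jj}|\le2|G(1)_{jj}|/\eta$. If the vector with $z_j=0$ is good, Lemma 3.1(b) and (5) give $|\alpha|\le4\gamma_j/\eta$. The total change is therefore at most

$$C\eta^{-3}\sum_{j\notin R}\gamma_j^3+CM^{-19}\le C\eta^{-3}s^4k+CM^{-19}\le C\eta k .$$

So the vector $\zeta$, equal to $g$ on $R$ and to $\varepsilon$ elsewhere, satisfies

$$\mathbb Ef(\zeta)\le C\eta k.\tag{8}$$

**Step 4: coordinates of large weight.** Here we use regularity. Let $W=H[\varepsilon]$, $\Lambda'=|W|+c$, $a_j=(\Lambda'^{-1})_{jj}$ and $\delta_j=g_j-\varepsilon_j$. The matrix $\Lambda'^{-1/2}(H[\zeta]-W)\Lambda'^{-1/2}$ is a sum over $j\in R$ of rank-one matrices of norms $|\delta_j|a_j$. Set aside those with $a_j>1$. The sum of the others has at most $s^{-1}\sum_{j\in R,\,a_j\le1}|\delta_j|a_j$ eigenvalues of modulus greater than $s$. Thus $H[\zeta]=W+D_1+D_2$, where

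$$\pm D_2\preceq s\Lambda',\qquad\operatorname{rank}D_1\le s^{-1}\sum_{j\in R}(2+|g_j|)\min\{1,a_j\}.$$

As $g$ and $\varepsilon$ are independent, regularity gives $\mathbb E\operatorname{rank}D_1\le Cs^9|R|\le Csk$.

Let $\nu(\eta)$ be the number of eigenvalues of $W$ in $[-\eta c,\eta c]$. By Lemma 3.1(a), $W+D_2$ has at least $\nu(\eta)$ eigenvalues in $[-3\eta c,3\eta c]$. By interlacing, $H[\zeta]$ has at least $\nu(\eta)-2\operatorname{rank}D_1$ there. Since $\Gamma\succeq c$, the matrix $X(\zeta)$ has at least as many in $[-3\eta,3\eta]$. Hence $\nu(\eta)\le10f(\zeta)+2\operatorname{rank}D_1$, and (8) gives

$$\mathbb E\nu(\eta)\le C\eta k\qquad(s\le\eta\le1).\tag{9}$$

**Step 5: summation.** Summing (9) over dyadic scales shows that the eigenvalues of $W$ in $[-c,c]$ contribute at most $CLk/c$ to $\Theta_{sc}(H)$. The others contribute at most

$$\frac2c\,\mathbb Eh(cW^{-1})\le\frac2c\,\mathbb Eh(X(\varepsilon)^{-1})=\frac2c\,\mathbb E\operatorname{tr}(|X(\varepsilon)|+1)^{-1}\le\frac{Ck}c,$$

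by Lemma 3.1(b) and (6). The bound on $k$ in (6) completes the proof. ∎

Next we decompose an arbitrary matrix into regular restrictions of controlled width.

**Proposition 4.3.** *Let $H$ be generic of size $m\ge1$, let $1/M\le c\le1$ and $\tau>0$, and put $T=mc+\Theta_c(H)$. There are at most $L$ numbers $c_l\ge c$, and random $(c_l,\tau)$-regular restrictions $H_l$ of sizes $m_l$, such that*

$$\operatorname{Inf}(H)\le CL\tau^{-2}T+\sum_l\mathbb E\operatorname{Inf}(H_l),\qquad\mathbb E\big[m_lc_l+w(H_l)/c_l\big]\le CL^2T .$$

*Proof.* Let $r$ be the least integer with $2^rc\ge\sqrt L$, so that $r+1\le L$. Put $c_l=2^{r-l}c$ for $0\le l\le r$.

We reveal the signs in stages. At stage $l$, let $U_l$ be the set of unrevealed indices, starting with all of them. Let $z_l$ equal $0$ on $U_l$ and $\varepsilon$ elsewhere. Put

$$\Lambda_l=|H[z_l]|+c_l,\qquad U_{l+1}=\{j\in U_l:(\Lambda_l^{-1})_{jj}\le c_l/L^2\}\quad(l<r),$$

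and $U_{r+1}=\emptyset$. Then reveal the signs on $V_l=U_l\setminus U_{l+1}$. Given the history at the start of stage $l$, the set $V_l$ is fixed and the signs on $U_l$ are uniform.

Call stage $l$ *good* if $(\Lambda_l^{-1})_{jj}\le c_l/L$ for all $j\in U_l$. Stage $0$ is good, since $c_0^2\ge L$. At a good stage, Lemma 3.2 applies conditionally, with $\gamma_j=1$.

Suppose that stage $l<r$ is good. With conditional probability at least $1-M^{-20}$, Lemma 3.1(b) applies to $W=H[z_{l+1}]$ and $\Lambda_l$. In that case

$$(|W|+c_l)^{-1}\preceq\int_{c_l}^{\infty}(W^2+\eta^2)^{-1}d\eta\preceq\int_{c_l}^{M^2}2\Lambda_l^{-1}\frac{d\eta}\eta+M^{-2}.$$

For $j\in U_{l+1}$ this gives

$$(\Lambda_{l+1}^{-1})_{jj}\le12(\log M)\,c_l/L^2+2M^{-2}\le c_{l+1}/L .$$

So all stages are good with probability at least $1-M^{-19}$.

At a good stage, Lemma 3.1(b) also applies to $H[\varepsilon]$ with conditional probability at least $1/2$. Since $\operatorname{tr}\Lambda_l^{-1}\le M^2$ always and $T\ge1/M$, we get

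$$\mathbb E\operatorname{tr}\Lambda_l^{-1}\le4\Theta_{c_l}(H)+M^{-17}\le5T.\tag{10}$$

We now define $H_l$, separately for each $l$. Run the process to the start of stage $l$, and then reveal the signs on $U_{l+1}$ instead of those on $V_l$. Apply Lemma 3.5, with parameters $(c_l,\tau)$, to the resulting restriction on $V_l$. Let $H_l$ be the outcome. By (3) and (4), this last step reveals on average at most $C\tau^{-2}\Theta_{c_l}(H)\le C\tau^{-2}T$ signs. The expected number of pivotal indices in $V_l$ is therefore at most $C\tau^{-2}T+\mathbb E\operatorname{Inf}(H_l)$. The sets $V_l$ partition the indices, so the first inequality follows.

For $l<r$ we have $m_lc_l\le|V_l|c_l\le L^2\operatorname{tr}\Lambda_l^{-1}$, while $m_rc_r\le mc$. By (10), it remains to bound the widths.

Let $z'$ equal $0$ on the indices of $H_l$ and $\varepsilon$ elsewhere. Then $z'-z_l$ is the conditional expectation of $\varepsilon-z_l$ given everything revealed in constructing $H_l$. So, except with probability $2M^{-19}$, stage $l$ is good and Lemma 3.1(b) applies to $W=H[z']$ and $\Lambda_l$.

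Split $W^{-1}=K_1+K_2$ spectrally, with $K_1$ belonging to the eigenvalues $|\lambda|\le c_l$ of $W$. The scalar inequalities

$$1_{|\lambda|\le c_l}\le\frac{2c_l^2}{\lambda^2+c_l^2},\qquad\Big|\frac{1_{|\lambda|>c_l}}\lambda-\frac\lambda{\lambda^2+c_l^2}\Big|\le\frac{c_l}{\lambda^2+c_l^2}$$

and Lemma 3.1(b) give $\operatorname{rank}K_1\le4c_l\operatorname{tr}\Lambda_l^{-1}$ and $\pm K_2\preceq4\Lambda_l^{-1}$. By (3) and (4), for any weights $\gamma$ on the indices of $H_l$,

$$h(\Gamma^{1/2}H_l^{-1}\Gamma^{1/2})\le4c_l\operatorname{tr}\Lambda_l^{-1}+4\sum_j\gamma_j(\Lambda_l^{-1})_{jj}\le12c_l\operatorname{tr}\Lambda_l^{-1}+\frac{|\gamma|^2}{2L}.$$

The last step uses $4\gamma a\le\gamma^2/(2L)+8La^2$ and the goodness of stage $l$. Thus $w(H_l)/c_l\le12\operatorname{tr}\Lambda_l^{-1}$. On the exceptional event $w(H_l)/c_l\le M^2$. Now (10) finishes the proof. ∎

**Theorem 4.4.** *For every $m$, every generic $H$ of size $m$ and every $c\ge1/m$,*

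$$\operatorname{Inf}(H)\le\omega(m)\big(mc+\Theta_c(H)\big).$$

*Proof.* Take an integer $q\ge2$ and a power $M=q^R\ge\max\{m,M_0\}$. For $0\le k\le R$, let $\beta_k$ be the least constant such that

$$\operatorname{Inf}(H)\le\beta_k\big(m'c+\Theta_c(H)\big)$$

for all generic $H$ of size $m'\le q^k$ and all $c\ge1/M$. For $c\ge1$ the inequality holds with constant $1$. A matrix of size one has nonzero influence only if $|H|<1$, and then $c+\Theta_c(H)\ge1/2$. So $\beta_0\le2$.

Let $k\ge1$ and $c\le1$. Apply Proposition 4.3 with $\tau=q^{-10}$, and divide the indices of each $H_l$ into $q$ blocks of size at most $q^{k-1}$. Lemma 3.4, followed by Proposition 4.2 with $s=1/q$, gives

$$\operatorname{Inf}(H_l)\le\beta_{k-1}\big(m_lc_l+2\Theta_{c_l/q}(H_l)\big)\le CL^2\beta_{k-1}\big(m_lc_l+w(H_l)/c_l\big).$$

Hence $\beta_k\le CLq^{20}+CL^5\beta_{k-1}$, and $\beta_R\le(CL^5)^{R+1}q^{20}$. For $m\ge3$, choose $q=\lceil\exp\sqrt{\log m\log\log m}\,\rceil$ and the least admissible $R$. This gives $\beta_R\le\omega(m)$. The choice made for $m=3$ also covers $m<3$. ∎

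## 5 Measure concentration

By a *series of length $m$* we mean a random matrix of size $d$ of the form

$$X=X(\varepsilon)=A+\sum_{j=1}^m\varepsilon_jB_j,\qquad B_j=v_jv_j^\top,\quad v_j\in\mathbb R^d .$$

Raising $\varepsilon_j$ from $-1$ to $1$ increases $N(X)$ by $0$ or $1$. Let $I_j$ be the probability of an increase.

**Lemma 5.1.** *Every series of length $m$ satisfies $\sum_jI_j\le\omega(m)\sqrt{md}$ and*

$$\log\mathbb Ee^{\lambda(N(X)-\mathbb EN(X))}\le\lambda^2d\,\omega(m)\qquad(0\le\lambda\le1).$$

*Proof.* After subtracting a small positive multiple of $I$ from $A$, which changes no value of $N(X(\varepsilon))$, we may assume that $A$ and all $X(\varepsilon)$ are invertible. Let $V=(v_1,\ldots,v_m)$, $E=\operatorname{diag}(\varepsilon)$ and $K=V^\top A^{-1}V$. The two Schur complements of $\begin{pmatrix}A&V\\V^\top&-E\end{pmatrix}$ show that $E+K$ is invertible and that

$$N(X(\varepsilon))=N(A)-N(-E)+N(-E-K).$$

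Choose generic matrices $H$ with $H^{-1}\to K$. Apply the same identity with $(H,I)$ in place of $(A,V)$. Once $H^{-1}$ is close to $K$, it shows that $N(H[\varepsilon])-N(X(\varepsilon))$ is constant. Moreover $H[\varepsilon]^{-1}\to(I+KE)^{-1}K$, which has rank at most $d$. So $\limsup\Theta_c(H)\le d/c$ by (4). Theorem 4.4 with $c=\sqrt{d/m}$ gives the first claim.

By conditioning on the other signs, any $k$ of the $I_j$ sum to at most $\omega(m)\sqrt{kd}$. So the $k$th largest is at most $\omega(m)\sqrt{d/k}$, and

$$\sum_jI_j^2\le Q:=\omega(m)^2d\,(1+\log m).$$

The same bound holds after fixing any set of signs.

Reveal the signs in a uniformly random order, and consider the Doob martingale of $N(X)$. When $r$ signs remain, the next increment is $\pm I_j/2$. Here the sign is fair, $j$ is uniform among the remaining indices, and $I_j$ refers to the conditioned series. Its conditional moment generating function is at most $1+\lambda^2Q/r$. Multiply over $r\le m$ and enlarge the constant in $\omega$. ∎

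To remove the dependence on $m$, we shorten long series.

**Lemma 5.2.** *Let $X$ be a series of length $m$, and suppose that $a:=m^{1/100}\ge Cd$ for a large enough $C$. There is a series $X'$ of length at most $7m/8$ such that*

$$\big|\log\mathbb E\phi(N(X'))-\log\mathbb E\phi(N(X))\big|\le Ca^{-3}$$

*for every nondecreasing $\phi:\{0,\ldots,d\}\to[1,e^d]$.*

*Proof.* **Step 1: a common scale for half of the terms.** We use a leverage argument as in [8]. Write $B_Z=\sum_{j\in Z}B_j$. The numbers $v_j^\top B_Z^+v_j$ $(j\in Z)$, where $B_Z^+$ is the pseudoinverse, sum to at most $d$. If such a number is at most $1/2$, then $B_j\preceq B_{Z\setminus\{j\}}$. So this relation fails for at most $2d$ indices of $Z$.

Let $Z_0$ contain each index independently with probability $p_0=8d^2/m$. Taking expectations gives $p_0\sum_jP(B_j\not\preceq B_{Z_0})\le2d$. Hence

$$J=\{j:P(B_j\not\preceq B_{Z_0})\le1/(2d)\}$$

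has at least $m/2$ elements.

Among the vectors $v_j$ $(j\in J)$, choose a basis of their span with maximal volume. Let $\Gamma$ be $d$ times the sum of the $B_j$ over this basis. By Cramer's rule, every $v_j$ with $j\in J$ has coefficients in $[-1,1]$ in this basis. By Cauchy–Schwarz and a union bound,

$$B_j\preceq\Gamma\quad(j\in J),\qquad P(\Gamma\preceq d^2B_{Z_0})\ge1/2 .$$

**Step 2: shifts along $\Gamma$.** Let $Z$ be the union of $K=\lceil a^{44}\rceil$ independent copies of $Z_0$. It contains each index independently with a probability $p\le Kp_0\le a^{-54}$.

Except with probability $e^{-K/8}$, at least $K/4$ copies satisfy $\Gamma\preceq d^2B_{Z_0}$. Except with probability $m(Kp_0)^a$, no index lies in more than $a$ copies. So, with probability at least $1-Ce^{-a}$,

$$B_Z\succeq\frac{K}{4d^2a}\,\Gamma\succeq a^{41}\Gamma .$$

Couple $\varepsilon$ with a vector $\varepsilon'$ of independent signs of mean $2p$, so that $(\varepsilon_j,\varepsilon_j')=(-1,1)$ on $Z$ and $\varepsilon_j=\varepsilon'_j$ elsewhere. Then $X(\varepsilon')=X(\varepsilon)+2B_Z$.

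The density of $\varepsilon'$ with respect to the uniform law is $\prod(1+2p\varepsilon_j')$. By Hoeffding's inequality, except with probability $e^{-a^2/2}$ under the law of $\varepsilon'$, this density is at most $\exp(4p^2m+2pa\sqrt m)\le1+Ca^{-3}$. Since $1\le\phi\le e^d$ and $e^{d-a}\le Ca^{-3}$, we conclude that

$$\mathbb E\phi(N(X+2a^{41}\Gamma))\le(1+Ca^{-3})\,\mathbb E\phi(N(X)).\tag{11}$$

This holds for every $A$, and hence also with $X-2a^{41}\Gamma$ in place of $X$.

**Step 3: the shorter series.** Choose a vertex $\alpha$ of the nonempty polytope

$$\Big\{\alpha\in[0,1]^J:\ \sum_J\alpha_j=\tfrac12|J|,\quad\sum_J\alpha_jv_j^{\otimes4}=\tfrac12\sum_Jv_j^{\otimes4}\Big\}.$$

At most $d^4+1$ of its coordinates lie strictly between $0$ and $1$. Define $X'$ by replacing $B_j$ with $\sqrt{2\alpha_j}\,B_j$ for $j\in J$. It has at most $m-|J|/2+d^4+1\le7m/8$ nonzero terms. If the signs indexed by $J$ are replaced by Gaussians, then $X$ and $X'$ acquire the same law.

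**Step 4: comparison.** Let $\Xi$ be a random symmetric matrix whose entries on and above the diagonal are independent, with density $1/(\pi\cosh x)$. Then $\|\Xi\|\le a^2$ except with probability $Ce^{-a}$. Put

$$\Psi(Y)=\mathbb E_\Xi\,\phi\big(N(Y+a^{39}\Gamma^{1/2}\Xi\Gamma^{1/2})\big).$$

For $j\in J$ we have $B_j=\Gamma^{1/2}uu^\top\Gamma^{1/2}$ with $|u|\le1$. Adding $xB_j$ to $Y$ therefore amounts to translating $\Xi$ by a matrix whose entries have absolute sum at most $|x|da^{-39}$. The first three derivatives of $\log\cosh$ are bounded, so

$$|\partial_x^k\Psi(Y+xB_j)|\le C(da^{-39})^k\,\Psi(Y+xB_j)\qquad(k=1,2,3).$$

The case $k=1$ shows that $\Psi(Y+xB_j)/\Psi(Y)$ lies between $e^{-C|x|}$ and $e^{C|x|}$. By Taylor's formula, replacing one sign in $J$ by a Gaussian, in $X$ or in $X'$, multiplies the expectation of $\Psi$ by $1+O(d^3a^{-117})$. There are at most $2a^{100}$ replacements. Hence, for every fixed $Y$,

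$$\mathbb E\Psi(X'+Y)=(1+O(a^{-3}))\,\mathbb E\Psi(X+Y).$$

Use this with $Y=\pm a^{41}\Gamma$. By monotonicity and the bound on $\|\Xi\|$, the number $\mathbb E\phi(N(X'))$ lies between $\mathbb E\phi(N(X-2a^{41}\Gamma))$ and $\mathbb E\phi(N(X+2a^{41}\Gamma))$, up to factors $1+O(a^{-3})$. Now apply (11). ∎

**Theorem 5.3.** *For every series $X$ of size $d$, of any length, and every $u>0$,*

$$P\big(|N(X)-\mathbb EN(X)|\ge u\big)\le C\exp\Big(-\frac{u^2}{d\,\omega(d)}\Big).$$

*Proof.* Fix $\lambda\in[0,1]$. Let $\chi(m)$ be the supremum of $\log\mathbb Ee^{\lambda(N(X)-\mathbb EN(X))}$ over series of length $m$. It is nondecreasing in $m$, because zero terms are allowed. Apply Lemma 5.2 to $\phi(k)=e^{\lambda k}$ and to $\phi(k)=1+k$. This gives

$$\chi(m)\le\chi(\lfloor7m/8\rfloor)+Cm^{-1/50}\qquad\text{for }m\ge(Cd)^{100}.$$

On iteration the errors sum to at most $C$. Lemma 5.1 then gives

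$$\chi(m)\le C+\lambda^2d\,\omega\big((Cd)^{100}\big)\le C+\lambda^2d\,\omega(d)$$

for all $m$, with a larger constant in the last $\omega$. Only $u\le d$ matters, so Markov's inequality with $\lambda=u/(2d\omega(d))$ bounds the upper tail.

For small $\delta>0$, the matrix $\delta I-X$ has the law of a series, and $N(\delta I-X)=d-N(X)$. This gives the lower tail. ∎

## 6 Consistency of the spectral distribution of the sample covariance matrix

*Proof of Theorem 1.1.* Fix a symmetric matrix $A$, and extend the sample to an infinite i.i.d. sequence. Put

$$N_k=N\Big(A+\sum_{i\le k}x_ix_i^\top/n\Big).$$

This is nondecreasing in $k$. Let $\kappa$ be an independent Poisson variable of mean $n$, and let primes denote an independent copy of all these objects.

Draw a Poisson number, of mean $2n$, of observations $y_j$, and divide them into two groups by independent signs $\varepsilon_j$. The groups are independent samples of Poisson sizes with mean $n$. Thus $(N_\kappa,N'_{\kappa'})$ has the law of $(N(X(\varepsilon)),N(X(-\varepsilon)))$, where

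$$X(\varepsilon)=\Big(A+\frac1{2n}\sum_jy_jy_j^\top\Big)+\frac1{2n}\sum_j\varepsilon_jy_jy_j^\top .$$

Given the $y_j$, this is a series, and the two counts have the same mean. By Theorem 5.3,

$$P(N_\kappa-N'_{\kappa'}\ge u)\le Ce^{-u^2/(d\omega(d))}.$$

The integer $n$ is a median of $\kappa$ [7, 18]. The event $\{\kappa\ge n\ge\kappa'\}$ therefore has probability at least $1/4$, and it is independent of the observations. By monotonicity,

$$P(N_n-N_n'\ge u)\le4P(N_\kappa-N'_{\kappa'}\ge u).$$

By symmetry, integration and Jensen's inequality, after enlarging $\omega$,

$$\mathbb E\exp\frac{(N_n-\mathbb EN_n)^2}{d\,\omega(d)}\le C.\tag{12}$$

The same bound holds for $N(A+\sum\xi_jv_jv_j^\top)$. Indeed, take independent copies $\xi_j'$ and condition on the unordered pairs $\{\xi_j,\xi'_j\}$. The two matrices are then $X(\varepsilon)$ and $X(-\varepsilon)$ for a series $X$, and no Poisson step is needed.

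Replacing $A$ by $A-tI$ in (12) gives

$$\mathbb E\exp\big(d\,(F(t)-\mathbb EF(t))^2/\omega(d)\big)\le C$$

for every $t$. By bounded convergence, this also holds for the left limit $F(t-)$.

Let $t_k=\inf\{t:\mathbb EF(t)\ge k/d\}$ for $1\le k<d$. By monotonicity, $\Delta=\sup_t|F(t)-\mathbb EF(t)|$ exceeds the largest deviation at the points $t_k$ and $t_k-$ by at most $1/d$. Hence $\mathbb E\exp(d\Delta^2/(2\omega(d)))\le Cd$. By Jensen's inequality, multiplying $\omega(d)$ by $C\log(2d)$ lowers this expectation to at most $2$. That factor is absorbed into $\omega$, and Markov's inequality completes the proof. ∎

For an integer $k$, define the deterministic location

$$\mu_k=\inf\{t\ge0:\ \mathbb E\,\#\{i:\ell_i>t\}<k\}.$$

Thus $\mu_k=\infty$ for $k\le0$, and $\mu_k=0$ for $k>d$. The empirical risk of $k$-dimensional PCA, that is, the least mean squared distance from the sample to a $k$-dimensional linear subspace, equals $\sum_{i>k}\ell_i$.

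**Corollary 6.1.** *For every population, every $n$ and every integer $r\ge1$, the following hold simultaneously for all $1\le k\le d$, with probability at least $1-2\exp(-r^2/(d\,\omega(d)))$:*

$$\mu_{k+r}\le\ell_k\le\mu_{k-r},\qquad\sum_{i>k+r}\mu_i\le\sum_{i>k}\ell_i\le\sum_{i>k-r}\mu_i .$$

*Proof.* Take $\delta=r/d$ in Theorem 1.1. With the stated probability, $\#\{i:\ell_i>t\}$ is within $r$ of its mean for all $t$. It is then less than $k$ for $t>\mu_{k-r}$, and at least $k$ for $0\le t<\mu_{k+r}$. This gives the first pair of inequalities, and summation gives the second. ∎

**Proposition 6.2.** *For all $n\ge d$ there is a population with $\operatorname{Var}F(0)\ge1/(10d)$.*

*Proof.* Let $x_1$ equal each of $e_1,\ldots,e_d$ with probability $a=1/(4n)$, and $0$ otherwise. Then $d(1-F(0))$ is the number of basis vectors observed. Each is observed with probability between $1-e^{-1/4}$ and $1/4$, so its indicator has variance at least $0.17$. Two such indicators have covariance

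$$(1-2a)^n-(1-a)^{2n}\ge-na^2\ge-1/(16d).$$

The variance of their sum is at least $0.17d-d/16\ge d/10$. ∎

## 7 Concluding remark

The distance from $F$ to a limiting spectral law has a random part, $F-\mathbb EF$, and a bias. The bias depends on the population, and we make no claim about it. Theorem 1.1 shows that the random part has a rate that depends on neither the population nor the sample size. So, in any i.i.d. model, a Kolmogorov rate for $\mathbb EF$ gives the same rate for $F$, up to an added term $d^{-1/2+o(1)}$.

We have determined the exponent of this rate, but not its exact order. The factor $\omega(d)$ comes mainly from the logarithms lost at each step of the recursion in Theorem 4.4, and we do not know whether it can be replaced by a constant.
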